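\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Finite horizon impulse control with state-dependent costs:\\
a short proof of the viscosity characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

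\begin{abstract}
We give a short proof of a theorem of El Asri and Mazid: the value function
of a finite horizon stochastic impulse control problem is continuous and is
the only bounded viscosity solution of its Hamilton--Jacobi--Bellman (HJB)
equation, which satisfies a comparison principle. As in their work, the
coefficients are bounded, continuous and Lipschitz in space, the rewards are
bounded and uniformly continuous, the impulses lie in a compact set, the cost
is uniformly continuous with a positive lower bound, and no impulse is
profitable at maturity. The proof uses neither the dynamic programming
principle, nor optimal stopping theory, nor the Crandall--Ishii lemma.
\end{abstract}

\section{Introduction}

In an impulse control problem a diffusion may be displaced at stopping times,
each displacement has a price, and one seeks the largest expected reward net
of these prices. We refer to \cite{OS} for the general theory and its
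applications. On a finite horizon the associated HJB equation is
\begin{equation}\label{HJB}
\begin{cases}
\min\{-\partial_tv-\cL v-f,\ v-\cM v\}=0 & \text{on }[0,T)\times\R^n,\\
v(T,\cdot)=g & \text{on }\R^n,
\end{cases}
\end{equation}
where
\[
\cL v=\langle b,\nabla_xv\rangle+\tfrac12\operatorname{tr}[\sigma\sigma^*\nabla_x^2v],
\qquad
\cM v(t,x)=\sup_{\xi\in U}\,[v(t,x+\xi)-c(t,x,\xi)].
\]
Under assumptions (H1)--(H4) below, together with a subadditivity condition on
$c$, El Asri and Mazid \cite{EM} showed that bounded subsolutions of
\eqref{HJB} lie below bounded supersolutions, and that the value function $V$
is continuous and is the only bounded viscosity solution. Our purpose is to
prove these statements by simpler means. Subadditivity will not be needed.

Several routes lead to results of this kind. Tang and Yong \cite{TY} and
Seydel \cite{Se} go through the dynamic programming principle. In \cite{EM}
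that principle is established for problems with a bounded number of impulses,
and the bound is then sent to infinity. Perninge \cite{Pe}, under different
hypotheses, iterates reflected backward equations. Closest to us are
Christensen \cite{Ch}, who shows that the value function, if measurable, is
the least element of a class of superharmonic functions, and Belak,
Christensen and Seifried \cite{BCS}, who connect such a class to the HJB
equation by the stochastic Perron method, assuming a comparison principle. On
all these routes comparison is a separate problem. Its usual solution, also
the one in \cite{EM}, rests on the Crandall--Ishii lemma \cite{CIL}, and so on
the theorems of Alexandrov and Jensen.

Here a single linear lemma does most of the work. We first check, by pasting
controls at deterministic times, that $V$ is the least superharmonic function
with $V\ge\cM V$ and $V(T,\cdot)\ge g$. We then show by It\^o's formula that
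superharmonic functions can be approximated by smooth, nearly superharmonic
ones (Lemma~\ref{smooth}), so that they may serve as test functions. Testing a
supersolution $v$ against expectations of the uncontrolled diffusion gives
$V\le v$. Testing a subsolution $u$ against a perturbation of $V$ gives
$u\le V$. The subsolution property of $V$ follows from its minimality, and
continuity comes out at the end. No bound on the number of impulses, no
measurable selection and no stability estimate for controlled paths is
required.

Most of the devices have known sources. The class $\cS$ and Lemma~\ref{verif}
follow \cite{Ch}. The attainable functions of Section~\ref{sec:att} are a
reduced form of the stochastic subsolutions of Bayraktar and S\^irbu
\cite{BS}, from whom we also take their stability under maxima and the passage
to a monotone sequence. Proposition~\ref{sub} is the bump argument of
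H.~Ishii \cite{I87}. The convex combination in Section~\ref{sec:uniq} is that
of K.~Ishii \cite{IK}, also used in \cite{EM}. Proving uniqueness by comparison
with the value function goes back to Lions \cite{Li}. Regularization by
inf-convolution and mollification is classical, see \cite{I95,Sw}, and is
related to Krylov's shaking of the coefficients \cite{Kr}. Our contribution is
to run this regularization directly on the superharmonic inequality, by a
coupling that needs no almost everywhere second derivatives, and to draw the
whole theorem from it.

Section~2 contains the assumptions and definitions. Section~3 describes the
control problem and characterizes $V$ among superharmonic functions.
Section~4 relates $V$ to the HJB equation, and Section~5 proves comparison,
continuity and uniqueness.

\section{Assumptions and formulation of the problem}

Fix $T>0$ and a nonempty compact set $U\subset\R^n$. Put
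$Q_S=[0,S]\times\R^n$ and $Q=Q_T$. Points of $Q$ are written $z=(t,x)$,
$z_0=(t_0,x_0)$, and so on. Neighbourhoods and local extrema are relative to
$Q$. We write $|\cdot|$ for the Euclidean norm of a vector or matrix,
$\|\cdot\|$ for the supremum norm, and $\cA=\partial_t+\cL$. The following
assumptions are in force throughout.

\begin{itemize}
\item[\textbf{(H1)}] The maps $b:Q\to\R^n$ and $\sigma:Q\to\R^{n\times d}$ are
continuous, and for some constant $K$,
\[
|b|+|\sigma|\le K,\qquad
|b(t,x)-b(t,y)|+|\sigma(t,x)-\sigma(t,y)|\le K|x-y|.
\]
\item[\textbf{(H2)}] The rewards $f:Q\to\R$ and $g:\R^n\to\R$ are bounded and
uniformly continuous.
\item[\textbf{(H3)}] The cost $c:Q\times U\to\R$ is uniformly continuous, and
$c\ge k$ for a constant $k>0$.
\item[\textbf{(H4)}] $g(x+\xi)-c(T,x,\xi)\le g(x)$ for all $x\in\R^n$ and
$\xi\in U$.
\end{itemize}

The operator $\cM$ is monotone. Since $U$ is compact and $c$ is continuous,
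$\cM u$ is upper semicontinuous (u.s.c.) whenever $u$ is bounded and u.s.c.

\begin{definition}\label{def:visc}
A lower semicontinuous (l.s.c.) function $v:Q\to\R$ is a \emph{supersolution}
of \eqref{HJB} if $v(T,\cdot)\ge g$ and
\[
\min\{-\cA\phi(z)-f(z),\ v(z)-\cM v(z)\}\ge0
\]
whenever $\phi\in C^{1,2}([0,T)\times\R^n)$ and $v-\phi$ has a local minimum at
$z\in[0,T)\times\R^n$. A \emph{subsolution} is an u.s.c.\ function satisfying
the two opposite inequalities, with maxima in place of minima. A bounded
function $v$ on $[0,T)\times\R^n$ is a \emph{viscosity solution} if its l.s.c.\
envelope $v_*$ on $Q$ is a supersolution and its u.s.c.\ envelope $v^*$ on $Q$
is a subsolution.
\end{definition}

\section{The impulse control problem}

\subsection{Setting of the problem}

Let $W$ be a $d$-dimensional Brownian motion with completed natural filtration
$(\cF_t)_{t\le T}$. Apart from It\^o's formula and optional sampling in
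discrete time, we use only the following textbook consequences of (H1); see
\cite[Chapter~2]{KrB} and \cite[Chapter~IX]{RY}.

\begin{itemize}
\item[(F1)] For a stopping time $\theta\le T$ and an $\cF_\theta$-measurable
$Z$, the equation $dX_s=b(s,X_s)\,ds+\sigma(s,X_s)\,dW_s$, $X_\theta=Z$, has a
pathwise unique solution $X^{\theta,Z}$ on $[\theta,T]$. Its conditional law
given $\cF_\theta$ is the law of $X^{t,x}$ taken at $(t,x)=(\theta,Z)$.
\item[(F2)] With $X_s^{t,x}=x$ for $s<t$, one has
$\E\sup_{s\le T}|X^{t,x}_s-X^{t',x'}_s|^2\le C(|x-x'|^2+|t-t'|)$.
\end{itemize}

\begin{definition}
An \emph{impulse control} on $[t,T]$ is a sequence
$\alpha=(\tau_m,\xi_m)_{m\ge1}$, where $\tau_1\le\tau_2\le\cdots$ are stopping
times with values in $[t,T]\cup\{\infty\}$, almost surely only finitely many
of them are finite, and $\xi_m$ is $U$-valued and $\cF_{\tau_m}$-measurable.
\end{definition}

Given an $\cF_t$-measurable initial state $Z$, set $\tau_0=t$,
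$\theta_m=\tau_m\wedge T$, $Z_0=Z$, and
\[
X^m=X^{\theta_m,Z_m},\qquad Y_{m+1}=X^m_{\theta_{m+1}},\qquad
Z_{m+1}=Y_{m+1}+\xi_{m+1}\ind_{\{\tau_{m+1}\le T\}}.
\]
The controlled state $X$ equals $X^m$ on $[\tau_m,\tau_{m+1})\cap[t,T]$. The
reward and the value function are
\begin{gather*}
R(t,Z,\alpha)=\int_t^Tf(s,X_s)\,ds
-\sum_{m\ge1}c(\tau_m,Y_m,\xi_m)\ind_{\{\tau_m\le T\}}+g(X_T),\\
V(t,x)=\sup_\alpha\E\,R(t,x,\alpha).
\end{gather*}
Since costs are positive and one may choose not to intervene,
$|V|\le T\|f\|+\|g\|$.

\begin{remark}
The $m$-th impulse is charged at the state $Y_m$ from which it is made. This
is how the state in the cost term of \cite{EM} must be read to agree with
$\cM$. Controls with infinitely many impulses on an event of positive
probability have infinite expected cost by (H3), so excluding them does not
change $V$.
\end{remark}

\subsection{Superharmonic functions}

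For a bounded Borel function $w$ and $s\in[0,T]$, define
\[
P_sw(t,x)=\E\Big[w(s,X_s^{t,x})+\int_t^sf(r,X_r^{t,x})\,dr\Big]
\quad\text{if }t\le s,
\]
and $P_sw(t,x)=w(t,x)$ if $t>s$. By (F1), $P_sP_S=P_S$ for $s\le S$. By (F2),
$P_s$ preserves the space $C_b(Q)$ of bounded continuous functions.

\begin{definition}
A function $w$ is \emph{$f$-superharmonic on $Q_S$} if it is bounded and
l.s.c.\ on $Q_S$, and $P_sw\le w$ on $Q_S$ for every $s\le S$. We denote by
$\cS$ the set of $f$-superharmonic functions $w$ on $Q$ such that $w\ge\cM w$
on $Q$ and $w(T,\cdot)\ge g$.
\end{definition}

\begin{lemma}\label{verif}
Every $w\in\cS$ satisfies $V\le w$.
\end{lemma}

\begin{proof}
Fix $(t,x)$, a control $\alpha$ and $m\ge0$. For $h>0$ put
$\pi_i=(\theta_m+ih)\wedge T$. By (F1) and superharmonicity,
\[
w(\pi_i,X^m_{\pi_i})+\int_{\theta_m}^{\pi_i}f(s,X^m_s)\,ds,\qquad i=0,1,\dots,
\]
is a bounded $(\cF_{\pi_i})$-supermartingale. Stop it at the first $i$ with
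$\pi_i\ge\theta_{m+1}$ and let $h\to0$. As $w$ is l.s.c., Fatou's lemma gives
\[
\E\,w(\theta_m,Z_m)\ge
\E\Big[w(\theta_{m+1},Y_{m+1})+\int_{\theta_m}^{\theta_{m+1}}f(s,X_s)\,ds\Big].
\]
Use $w\ge\cM w$ on the event $\{\tau_{m+1}\le T\}$ and sum over $m<N$:
\[
w(t,x)\ge\E\Big[w(\theta_N,Z_N)+\int_t^{\theta_N}f(s,X_s)\,ds
-\sum_{m=1}^Nc(\tau_m,Y_m,\xi_m)\ind_{\{\tau_m\le T\}}\Big].
\]
Almost surely $(\theta_N,Z_N)=(T,X_T)$ for large $N$. Since $w(T,\cdot)\ge g$,
dominated and monotone convergence give $w(t,x)\ge\E\,R(t,x,\alpha)$.
\end{proof}

\subsection{Attainable functions}\label{sec:att}

Call a continuous function $a:Q\to\R$ \emph{attainable} if, for every
$t\in[0,T]$ and every $\cF_t$-measurable $Z$, some control $\alpha$ on $[t,T]$
satisfies
\[
a(t,Z)\le\E[R(t,Z,\alpha)\mid\cF_t]\quad\text{a.s.}
\]
Taking $Z$ constant shows that $a\le V$.

\begin{proposition}\label{VinS}
The value function belongs to $\cS$.
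\end{proposition}

\begin{proof}
Let $\cG$ be the set of bounded attainable functions. It contains $P_Tg$, by
the control with no impulse. Three operations preserve attainability.
\begin{itemize}
\item[(i)] \emph{Choosing.} If $a$ and $a'$ are attainable, so is $a\vee a'$.
Use the control for $a$ on the event $\{a(t,Z)\ge a'(t,Z)\}\in\cF_t$, and the
control for $a'$ on its complement.
\item[(ii)] \emph{Jumping.} If $a\in\cG$ and $\xi\in U$, then
$a_\xi(t,x)=a(t,x+\xi)-c(t,x,\xi)$ is attainable. Apply $\xi$ at time $t$,
then use the control for $a$ at $(t,Z+\xi)$. Hence $a\vee a_\xi\in\cG$.
\item[(iii)] \emph{Waiting.} If $a\in\cG$, then $P_sa\in\cG$. For $t\ge s$ use
the control for $a$. For $t<s$, do nothing before $s$, then use the control
for $a$ at $(s,X_s^{t,Z})$. The required inequality follows by conditioning on
$\cF_s$ and using (F1).
\end{itemize}
Let $w=\sup_{a\in\cG}a$. Then $w$ is l.s.c.\ and $P_Tg\le w\le V$, so $w$ is
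bounded and $w(T,\cdot)\ge g$. By (ii), $w\ge\cM w$. For each rational $q$,
countably many of the open sets $\{a>q\}$, $a\in\cG$, cover $\{w>q\}$. Thus
$w$ is the supremum of a countable subset of $\cG$, and by (i) there are
$a_j\in\cG$ with $a_j\uparrow w$. By (iii) and monotone convergence,
$P_sw=\lim_jP_sa_j\le w$. Hence $w\in\cS$, and Lemma~\ref{verif} gives $w=V$.
\end{proof}

\section{Hamilton--Jacobi--Bellman equation}

\subsection{Superharmonic functions as test functions}

The two lemmas of this subsection do not involve impulses. They hold for
every bounded uniformly continuous $f$, and we shall also apply them with
$-f$. Fix $S\in(0,T]$.

\begin{lemma}\label{smooth}
Let $w$ be $f$-superharmonic on $Q_S$, let $B\subset[0,S)\times\R^n$ be compact
and let $\eta>0$. There is $\phi\in C^\infty(\R^{1+n})$ such that, for all
$z\in B$,
\[
\inf_{z'\in Q_S,\ |z'-z|\le\eta}w(z')\le\phi(z)\le w(z)+\eta,
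\qquad \cA\phi(z)+f(z)\le\eta .
\]
\end{lemma}

\begin{proof}
Let $\eps>0$, $\lambda=1+2K^2$ and $\kappa(s)=e^{\lambda(T-s)}/\eps$. Define
\[
w_\eps(s,x)=\min_{y\in\R^n}\{w(s,y)+\kappa(s)|x-y|^2\}\quad\text{on }Q_S,
\]
and $w_\eps=0$ elsewhere. The minimum is attained, and each minimizer
satisfies $|x-y|\le\ell:=(2\eps\|w\|)^{1/2}$. The function $w_\eps$ is bounded.
It is Borel because its sublevel sets in $Q_S$ are projections of closed sets,
hence $\sigma$-compact. Take $\delta\in(0,1)$ with $t+2\delta\le S$ for all
$(t,x)\in B$, and a smooth probability density $\rho$ with compact support in
$(0,\delta)\times\{p\in\R^n:|p|<\delta\}$. The function
\[
\phi(t,x)=\int w_\eps(t+r,x+p)\,\rho(r,p)\,dr\,dp
\]
is smooth, with bounded derivatives. Fix $z=(t,x)\in B$. Below,
$(s,x')=(t+r,x+p)$ with $(r,p)$ in the support of $\rho$, and $y$ is a
minimizer for $w_\eps(s,x')$. Thus $|(s,y)-z|\le2\delta+\ell$.

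\smallskip\noindent\textbf{Step 1. Bounds on $\phi$.}
We have $w_\eps(s,x')\ge w(s,y)$. Moreover $\E|x'-X_s^{t,x}|^2\le3\lambda\delta$
by (H1), so superharmonicity gives
\[
w_\eps(s,x')\le\E\big[w(s,X_s^{t,x})+\kappa(s)|x'-X_s^{t,x}|^2\big]
\le w(z)+\delta\|f\|+3\lambda\kappa(0)\delta .
\]
Integrating against $\rho$, we obtain
\begin{equation}\label{bounds}
\inf_{z'\in Q_S,\ |z'-z|\le2\delta+\ell}w(z')\le\phi(z)
\le w(z)+\delta\|f\|+3\lambda\kappa(0)\delta .
\end{equation}

\noindent\textbf{Step 2. Bound on $\cA\phi$.}
Freeze the coefficients at $z$ and put $\Gamma_h=b(z)h+\sigma(z)W_h$ for
$0<h\le\delta$. It\^o's formula and Fubini's theorem give
\begin{equation}\label{gen}
\cA\phi(z)=\lim_{h\downarrow0}\frac{\E\,\phi(t+h,x+\Gamma_h)-\phi(z)}{h}
=\lim_{h\downarrow0}\int\Delta_h(t+r,x+p)\,\rho(r,p)\,dr\,dp,
\end{equation}
where $\Delta_h(s,x')=h^{-1}[\E\,w_\eps(s+h,x'+\Gamma_h)-w_\eps(s,x')]$.
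To estimate $\Delta_h$, couple the frozen motion from $x'$ with the diffusion
$X=X^{s,y}$. Their difference is
\[
D_q=x'+b(z)(q-s)+\sigma(z)(W_q-W_s)-X_q,\qquad s\le q\le s+h.
\]
Then $X_{s+h}+D_{s+h}$ has the law of $x'+\Gamma_h$, and
\begin{equation}\label{couple}
w_\eps(q,X_q+D_q)\le w(q,X_q)+\kappa(q)|D_q|^2,
\quad\text{with equality at }q=s.
\end{equation}
Write $\beta(z')=|b(z)-b(z')|+|\sigma(z)-\sigma(z')|\le2K$. By It\^o's formula,
the drift of $\kappa(q)|D_q|^2$ is
\[
\kappa(q)\big[-\lambda|D_q|^2+2\langle D_q,b(z)-b(q,X_q)\rangle
+|\sigma(z)-\sigma(q,X_q)|^2\big],
\]
which is at most $\kappa(q)[\beta(q,X_q)^2-2K^2|D_q|^2]$. Taking expectations
in \eqref{couple} and using the superharmonicity of $w$, we find
\[
\Delta_h(s,x')\le\frac1h\,\E\int_s^{s+h}
\Big(-f(q,X_q)+\kappa(q)\big[\beta(q,X_q)^2-2K^2|D_q|^2\big]\Big)\,dq .
\]
In particular $\Delta_h(s,x')\le\|f\|+4K^2\kappa(0)$, and
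\[
\limsup_{h\downarrow0}\Delta_h(s,x')
\le-f(s,y)+\kappa(s)\big[\beta(s,y)^2-2K^2|x'-y|^2\big].
\]
Since $b$ and $\sigma$ are uniformly continuous on compact sets,
$\beta(s,x')\le\omega(\delta)$, where $\omega(\delta)\to0$ as $\delta\to0$ and
$\omega$ depends only on $B$, $b$ and $\sigma$. By (H1),
$\beta(s,y)^2\le2\omega(\delta)^2+2K^2|x'-y|^2$. If $\omega_f$ is the modulus
of continuity of $f$, the last upper limit is therefore at most
$-f(z)+\omega_f(2\delta+\ell)+2\kappa(0)\omega(\delta)^2$. This bound does not
involve $y$. Fatou's lemma in \eqref{gen} now yields
\begin{equation}\label{genbound}
\cA\phi(z)+f(z)\le\omega_f(2\delta+\ell)+2\kappa(0)\omega(\delta)^2 .
\end{equation}
The lemma follows from \eqref{bounds} and \eqref{genbound} by choosing first
$\eps$ and then $\delta$ small.
\end{proof}

To localize maxima we use
\[
\chi(t,x)=(1+|x|^2)^{1/2}+(1+K+K^2)(T-t),
\]
which satisfies $\chi\ge0$, $|\nabla_x\chi|\le1$ and $\cA\chi\le-1$.

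\begin{lemma}\label{max}
Let $w$ be $f$-superharmonic on $Q_S$, let $u$ be bounded and u.s.c.\ on $Q_S$,
and let $\gamma>0$. Then $u-w-\gamma\chi$ attains its maximum on $Q_S$. If
$z_0$ is a maximum point with $t_0<S$, there are points $z_j\to z_0$ and smooth
functions $\psi_j$ such that
\[
u(z_j)\to u(z_0),\qquad u-\psi_j\text{ has a local maximum at }z_j,\qquad
\cA\psi_j(z_j)+f(z_j)<0 .
\]
\end{lemma}

\begin{proof}
The function $\Phi=u-w-\gamma\chi$ is u.s.c.\ and tends to $-\infty$ as
$|x|\to\infty$, so it has a maximum. Let $B\subset[0,S)\times\R^n$ be a compact
neighbourhood of $z_0$, and let $\phi_j$ be given by Lemma~\ref{smooth} with
$\eta=1/j$. Put $\psi_j(z)=\phi_j(z)+\gamma\chi(z)+|z-z_0|^4$ and let $z_j$
maximize $u-\psi_j$ on $B$. Comparison with the value at $z_0$ gives
\begin{equation}\label{maxineq}
u(z_j)-\phi_j(z_j)-\gamma\chi(z_j)-|z_j-z_0|^4\ge\Phi(z_0)-1/j .
\end{equation}
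Pass to a subsequence with $z_j\to\bar z$. Then $\limsup u(z_j)\le u(\bar z)$,
and the lower bound in Lemma~\ref{smooth} gives
$\liminf\phi_j(z_j)\ge w(\bar z)$. Hence
$\Phi(\bar z)-|\bar z-z_0|^4\ge\Phi(z_0)$, which forces $\bar z=z_0$. Now
\eqref{maxineq} also gives $\liminf u(z_j)\ge u(z_0)$. For large $j$ the set
$B$ is a neighbourhood of $z_j$, and
$\cA\psi_j(z_j)+f(z_j)\le1/j-\gamma+o(1)<0$.
\end{proof}

\subsection{Viscosity properties of the value function}

\begin{theorem}\label{least}
The value function is the least bounded supersolution of \eqref{HJB}.
\end{theorem}

\begin{proof}
\textbf{Step 1. $V$ is a supersolution.}
Since $V\in\cS$, only the differential inequality has to be checked. Let
$V-\phi$ have a local minimum at $z_0$, with $t_0<T$. We may assume
$\phi(z_0)=V(z_0)$. After replacing $\phi$ by $\zeta\phi-(1-\zeta)\|V\|$, where
$\zeta$ is a cutoff function equal to $1$ near $z_0$, we may also assume that
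$\phi\le V$ on $Q$ and that $\phi$ and its derivatives are bounded. Then
$P_s\phi(z_0)\le P_sV(z_0)\le\phi(z_0)$. By It\^o's formula,
\[
\E\int_{t_0}^s(\cA\phi+f)(r,X_r^{t_0,x_0})\,dr\le0\qquad(t_0<s\le T).
\]
Dividing by $s-t_0$ and letting $s\downarrow t_0$ gives $(\cA\phi+f)(z_0)\le0$.

\smallskip
Now let $v$ be any bounded supersolution. It remains one if we lower
$v(T,\cdot)$ to $g$, so we assume $v(T,\cdot)=g$. By Lemma~\ref{verif} it
suffices to show that $v\in\cS$.

\smallskip\noindent\textbf{Step 2. $v\ge\cM v$ on $Q$.}
At time $T$ this is (H4). Given $z_0$ with $t_0<T$, let $z_j$ minimize
$v(z)+j|z-z_0|^2$ on $Q$. Then $z_j\to z_0$. For large $j$ and any $\xi\in U$,
Definition~\ref{def:visc} at $z_j$ gives
\[
v(z_0)\ge v(z_j)\ge v(t_j,x_j+\xi)-c(t_j,x_j,\xi).
\]
Let $j\to\infty$ and use lower semicontinuity.

\smallskip\noindent\textbf{Step 3. $v$ is $f$-superharmonic.}
Fix $S\in(0,T]$ and $a\in C_b(Q)$ with $a\le v$. Since $P_sP_Sa=P_Sa$ for
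$s\le S$, the function $-P_Sa$ is $(-f)$-superharmonic on $Q_S$. Apply
Lemma~\ref{max} with $(-v,-P_Sa,-f)$ in place of $(u,w,f)$. If
$P_Sa-v-\gamma\chi$ attained its maximum over $Q_S$ before time $S$, then
$v-(-\psi_j)$ would have a local minimum at a point where $\cA(-\psi_j)+f>0$.
This is impossible for a supersolution. So the maximum is attained at time
$S$, where $P_Sa=a\le v$. Thus $P_Sa\le v+\gamma\chi$ on $Q_S$. Let
$\gamma\to0$. As $v$ is bounded and l.s.c., it is the increasing limit of a
sequence of such functions $a$, and therefore $P_Sv\le v$.
\end{proof}

Let $\overline V$ be the u.s.c.\ envelope of $V:Q\to\R$. We show that it is a
subsolution, beginning with the terminal condition.

\begin{lemma}\label{terminal}
$\overline V(T,\cdot)\le g$.
\end{lemma}

\begin{proof}
Let $\mu\in(0,1)$ and $\eta=\mu k/3$. By mollification there is a smooth
function $\tilde g$, bounded together with its derivatives, such that
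$\|\tilde g-(1-\mu)g\|\le\eta$. By (H3) there is $t_1\in[0,T)$ such that
$c(T,x,\xi)-\eta\le c(t,x,\xi)$ for all $t\ge t_1$, $x$ and $\xi$. For such
$t$, (H4) gives
\[
\tilde g(x+\xi)-\tilde g(x)\le(1-\mu)c(T,x,\xi)+2\eta
\le c(T,x,\xi)-\eta\le c(t,x,\xi).
\]
Take a smooth $\zeta:[0,T]\to[0,1]$ with $\zeta=0$ on $[0,t_1]$ and
$\zeta(T)=1$, and set
\[
w(t,x)=\zeta(t)\tilde g(x)+\mu\|g\|+\eta+N(T-t).
\]
Then $w\ge\cM w$ and $g\le w(T,\cdot)\le g+2\mu\|g\|+2\eta$. For large $N$ we
have $\cA w+f\le0$, so $w\in\cS$ by It\^o's formula. Since $w$ is continuous,
Lemma~\ref{verif} gives $\overline V\le w$. Take $t=T$ and let $\mu\to0$.
\end{proof}

\begin{proposition}\label{sub}
The function $\overline V$ is a subsolution of \eqref{HJB}.
\end{proposition}

\begin{proof}
Suppose not. By Lemma~\ref{terminal}, some $\overline V-\phi$ then has a local
maximum at a point $z_0$, with $t_0<T$, where $\cA\phi+f<0$ and
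$\overline V>\cM\overline V$. Add to $\phi$ the function $|z-z_0|^4$ and a
constant making $\phi(z_0)=\overline V(z_0)$. As $\cM\overline V$ is u.s.c.,
there are $0<r<(T-t_0)/2$ and $0<\eta<r^4$ such that, on
$B=\{z\in Q:|z-z_0|<2r\}$,
\[
\overline V\le\phi-|z-z_0|^4,\qquad \cA\phi+f<0,\qquad
\phi-\eta\ge\cM\overline V .
\]
Set $v=V\wedge(\phi-\eta)$ on $B$ and $v=V$ elsewhere. Then $v=V$ wherever
$|z-z_0|\ge r$, so $v$ is bounded and l.s.c., and $v(T,\cdot)\ge g$. Also
$v\ge\cM V\ge\cM v$.

Let $v-\psi$ have a local minimum at $z\in[0,T)\times\R^n$. If $v(z)=V(z)$,
then $V-\psi$ has a local minimum at $z$, and $(\cA\psi+f)(z)\le0$ by
Theorem~\ref{least}. Otherwise $z\in B$ and $\phi-\psi$ has a local minimum at
$z$. Then $\cA\psi(z)\le\cA\phi(z)<-f(z)$; this holds also when $t=0$, where
$\partial_t(\phi-\psi)\ge0$. Hence $v$ is a bounded supersolution. By
Theorem~\ref{least}, $V\le v\le\phi-\eta$ on $B$, which contradicts
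$\overline V(z_0)=\phi(z_0)$.
\end{proof}

\section{Uniqueness for the Hamilton--Jacobi--Bellman equation}\label{sec:uniq}

\begin{theorem}\label{comparison}
Assume \textup{(H1)--(H4)}. If $u$ is a bounded u.s.c.\ subsolution and $v$ is
a bounded l.s.c.\ supersolution of \eqref{HJB}, then $u\le V\le v$ on
$[0,T]\times\R^n$.
\end{theorem}

\begin{proof}
The second inequality is in Theorem~\ref{least}. For the first, let
$\mu\in(0,1)$ and
\[
w(t,x)=(1-\mu)V(t,x)+\mu\big(\|g\|+(T-t)\|f\|\big).
\]
This is a convex combination of $f$-superharmonic functions, so it is
$f$-superharmonic. Since $V\in\cS$ and $c\ge k$, we have $w(T,\cdot)\ge g$ and
$w(t,x+\xi)-w(t,x)\le c(t,x,\xi)-\mu k$. Take $\gamma>0$ with
$\gamma|\xi|\le\mu k/2$ for all $\xi\in U$, and let $z_0$ maximize
$u-w-\gamma\chi$ on $Q$. For every $\xi\in U$,
\[
u(t_0,x_0+\xi)-u(z_0)\le w(t_0,x_0+\xi)-w(z_0)+\gamma|\xi|
\le c(t_0,x_0,\xi)-\mu k/2 .
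\]
Hence $u(z_0)>\cM u(z_0)$.

Suppose that $t_0<T$, and take $z_j$ and $\psi_j$ from Lemma~\ref{max}. Since
$u(z_j)\to u(z_0)$ and $\cM u$ is u.s.c., we have $u(z_j)>\cM u(z_j)$ for large
$j$. We also have $-\cA\psi_j(z_j)-f(z_j)>0$, which is impossible for a
subsolution. Thus $t_0=T$, where $u\le g\le w$. It follows that
$u\le w+\gamma\chi$ on $Q$. Let $\gamma\to0$ and then $\mu\to0$.
\end{proof}

\begin{remark}
In \cite{EM} comparison is stated for the equation satisfied by $e^tv$.
Multiplication by $e^t$ is an order-preserving bijection between the bounded
subsolutions, and likewise the bounded supersolutions, of the two equations.
Theorem~\ref{comparison} therefore contains that statement.
\end{remark}

\begin{corollary}
Under \textup{(H1)--(H4)}, the value function $V$ is continuous on
$[0,T]\times\R^n$, satisfies $V(T,\cdot)=g$, and is the only bounded viscosity
solution of \eqref{HJB}.
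\end{corollary}

\begin{proof}
Proposition~\ref{sub} and Theorem~\ref{comparison} give $\overline V\le V$. So
$V=\overline V$ is u.s.c.\ and a subsolution. By Theorem~\ref{least} it is also
l.s.c.\ and a supersolution. Hence $V$ is a continuous viscosity solution and
$V(T,\cdot)=g$. If $v$ is any bounded viscosity solution, then
$v^*\le V\le v_*$ by Theorem~\ref{comparison}, and so $v=V$ on
$[0,T)\times\R^n$.
\end{proof}

\end{document}
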